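# Characterizing the Modal Logics Whose Extensions with Constants Are All in NP

Claude

*Autonomous unpublished manuscript*

### Abstract

Halpern and Rêgo showed that, for one agent, negative introspection puts the satisfiability problem in *NP*, whatever other axioms accompany it. We determine all the normal modal logics, with any finite number of agents, that give such a guarantee when the accompanying axioms may be infinite in number and may mention finitely many propositional constants. They are exactly the locally tabular logics whose operators are, on finite rooted frames, conjunctions of relativized S5 operators from one chain, with a bound on the length of the chain and on the number of relativizing labels. All extensions of these logics are finitely axiomatizable. Every other logic has continuum many extensions with constants, and hence undecidable ones.

We also find a second gap. For every normal logic, either all its extensions with constants are in *NP*/poly, or every language reduces in polynomial time to one of them. (With several agents, formulas are represented with shared subformulas.) This dividing line also has a structural characterization.

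## 1 Introduction

Ladner [1977] proved that satisfiability is *PSPACE*-hard for the logics between K and S4 and *NP*-complete for S5. Halpern and Rêgo [2006] traced the difference to *negative introspection*, the axiom $\neg K\varphi \Rightarrow K\neg K\varphi$: among the logics built from the usual axioms for knowledge and belief, those with this axiom are *NP*-complete and the rest are *PSPACE*-complete. They then showed that *every* consistent normal single-agent logic containing the axiom is *NP*-complete [Halpern and Rêgo 2007]. These logics had been classified and finitely axiomatized by Nagle and Thomason [1985].

A few other logics are known to have only easy extensions, notably S4.3 [Spaan 1993] and the proper extensions of the product logic $\mathrm{S5}^2$ [Bezhanishvili and Marx 2003; Bezhanishvili and Hodkinson 2004]. In another direction, Hemaspaandra and Schnoor [2008] proved that a single-agent logic defined by universal Horn conditions is either in *NP* or *PSPACE*-hard. Each of these results concerns a particular family of logics. Which axioms, among all possible ones, do what negative introspection does?

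We answer this question for *extensions with constants*. Such an extension may add any set of axiom schemes, and the schemes may mention finitely many fixed propositions. An example is $c \Rightarrow (K\varphi \Rightarrow \varphi)$, where $c$ says that the agent is nonfaulty. We prove that every normal logic $L$ falls under exactly one of three cases.

1. Every extension of $L$ is finitely axiomatizable, has polynomial-size models, and is in *NP*.
2. $L$ has continuum many extensions, but all of them are in *NP*/poly.
3. Every language reduces in polynomial time to some extension of $L$. In particular, $L$ has *PSPACE*-hard extensions.

We assume nothing about the form of the axioms of $L$, or about its completeness or decidability. Each case has a structural description. The first holds exactly when $L$ is locally tabular and its operators can be defined, in a sense made precise in Section 3, from a bounded hierarchy of fully introspective agents. These agents need not appear in the language. In this sense negative introspection, possibly hidden, is the only way to guarantee *NP*. It also follows that a logic that guarantees decidability for all its extensions already guarantees *NP*.

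The upper bounds apply in particular to ordinary extensions. They include the results above on Euclidean logics and on proper extensions of $\mathrm{S5}^2$. The lower bounds need constants, since S4.3 falls under the third case. The hard extensions that we construct need not be finitely axiomatizable.

Several of our tools come from earlier work. The use of better-quasi-orders follows Bezhanishvili and Hodkinson [2004]. Obtaining many logics from independent formulas goes back to Jankov [1968] and Fine [1974]. Our hierarchical frames are a positive variant of graphs of bounded shrub-depth [Ganian et al. 2019], and we prune them much as Gajarský and Hliněný [2015] do. Proposition 3.8 is a close relative, for several directed relations, of graph-theoretic results of Mählmann [2025] and of Mählmann and Siebertz [2026]. We prove it directly, using the semi-ladders of Fabiański et al. [2019], a choice of paths reminiscent of the splitter game [Grohe, Kreutzer, and Siebertz 2017], and a theorem of Gyárfás [1987]. The case distinction in Lemma 3.12 is a finite version of ideas from the model theory of cellular structures [Laskowski and Terry 2020; Braunfeld and Laskowski 2022].

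## 2 Modal Logics and Their Extensions: A Brief Review

Fix a number $m\ge 1$ of agents, and write $[n]$ for $\{1,\dots,n\}$. Formulas are built from variables $p,q,\dots$ and a finite set $C$ of *constants*, using Boolean connectives and operators $K_1,\dots,K_m$. We abbreviate $\neg K_i\neg\varphi$ by $\Diamond_i\varphi$, and put
$$\Diamond^{\le 0}\varphi=\varphi,\qquad \Diamond^{\le n+1}\varphi=\varphi\vee\textstyle\bigvee_i\Diamond_i\Diamond^{\le n}\varphi .$$

A *$C$-logic* is a set of formulas that contains the tautologies and the axioms $(K_ip\wedge K_i(p\Rightarrow q))\Rightarrow K_iq$, and is closed under modus ponens, the rules "from $\varphi$ infer $K_i\varphi$", and substitution for variables. Nothing may be substituted for a constant. A *logic* is an $\emptyset$-logic, that is, a normal modal logic in the usual sense.

A *$C$-extension* of a logic $L$ is a $C$-logic containing $L$, and an *extension* is a $C$-extension for some finite $C$. The least $C$-extension, $L[C]$, consists of the formulas that belong to $L$ once their constants are replaced by fresh variables. A $C$-logic is *finitely axiomatizable* if it is the least $C$-logic containing some finite set. A logic is *locally tabular* if, for each $n$, it has only finitely many inequivalent formulas in $n$ variables.

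A formula $\varphi$ is *$L'$-satisfiable* if $\neg\varphi\notin L'$, and $\mathrm{SAT}(L')$ is the set of such formulas. Formulas are represented with shared subformulas, and $|\varphi|$ is the number of subformulas of $\varphi$. Our upper bounds therefore hold for strings as well. For one agent, so do the lower bounds. Indeed, we can name each subformula by a new variable and assert $K^j\chi$ for all $j\le|\varphi|$, where $\chi$ is the conjunction of the definitions.

A *frame* $(S,\mathcal K_1,\dots,\mathcal K_m)$ is a nonempty set of states with $m$ binary relations. A *$C$-frame* also interprets the constants, and a *structure* interprets the variables too. As usual, $K_i\varphi$ holds at $s$ if $\varphi$ holds at all $t$ with $(s,t)\in\mathcal K_i$. A formula is *valid* in a $C$-frame if it holds at all states under all interpretations of the variables. A frame is *rooted* if all states are reachable from one state. An *$L'$-structure* is one in which every member of $L'$ holds everywhere.

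The following facts are standard, and constants do not affect their proofs. We require p-morphisms to respect constants.

**Theorem 2.1:** [Chagrov and Zakharyaschev 1997; Blackburn, de Rijke, and Venema 2001]

*(a) A formula is $L'$-satisfiable iff it holds at a state of some $L'$-structure iff it holds at a state of the canonical structure of $L'$.*

*(b) The formulas valid in a $C$-frame form a $C$-logic. Validity passes to generated subframes and to p-morphic images.*

*(c) If $L'$ extends a locally tabular logic, then its canonical structure over finitely many variables is finite, and the underlying $C$-frame validates $L'$. Hence every $L'$-satisfiable formula is satisfiable in a finite rooted $C$-frame that validates $L'$.*

## 3 The Result

A frame is *$d$-hierarchical* if there are a labelling $\lambda:S\to[d]$, equivalence relations
$$S\times S={\sim_0}\supseteq{\sim_1}\supseteq\dots\supseteq{\sim_d}=\text{equality},$$
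and *tables* $T_{i,l}\subseteq[d]^2$ such that
$$(s,t)\in\mathcal K_i\quad\text{iff}\quad s\sim_l t\text{ and }(\lambda(s),\lambda(t))\in T_{i,l}\text{ for some }l .$$
We can think of $\sim_l$ as the relation of an S5 agent with knowledge operator $H_l$, each agent knowing at least as much as the one before. Reading labels as propositions, $K_i\varphi$ is then equivalent to
$$\bigwedge_{l}\ \bigwedge_{(\alpha,\beta)\in T_{i,l}}\bigl(\alpha\Rightarrow H_l(\beta\Rightarrow\varphi)\bigr).$$

A frame is *$d$-cellular* if it has a labelling $\lambda:S\to[d]$ and a partition into *cells* of size at most $d$ such that, for $s$ and $t$ in different cells, whether $(s,t)\in\mathcal K_i$ depends only on $i$, $\lambda(s)$, and $\lambda(t)$. Both properties pass to induced subframes and persist when $d$ increases.

A logic $L$ is *hierarchical* if it is locally tabular and, for some $d$, every finite rooted frame validating $L$ is $d$-hierarchical. It is *tame* if it is locally tabular and, for some $d$, every such frame is $d$-hierarchical or $d$-cellular.

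**Theorem 3.1:** *Let $L$ be any logic.*

*(a) If $L$ is hierarchical, then every extension $L'$ of $L$ is finitely axiomatizable, and every $L'$-satisfiable formula is satisfiable in a $C$-frame of polynomial size that validates $L'$. Moreover, $\mathrm{SAT}(L')$ is in NP, and is NP-complete if $L'$ is consistent.*

*(b) If $L$ is tame but not hierarchical, then $\mathrm{SAT}(L')$ is in NP/poly for every extension $L'$, and $L$ has continuum many $C$-extensions for some $C$.*

*(c) If $L$ is not tame, then there is a $C$ such that every language is polynomial-time many-one reducible to $\mathrm{SAT}(L')$ for some $C$-extension $L'$ of $L$.*

There are only countably many algorithms, reductions, and finite sets of axioms. So the theorem has the following consequence.

**Corollary 3.2:** *The following are equivalent for a logic $L$, where extensions may use constants:*

- *$L$ is hierarchical;*
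- *satisfiability is in NP for all extensions of $L$;*
- *satisfiability is in PSPACE for all extensions of $L$;*
- *all extensions of $L$ are decidable;*
- *all extensions of $L$ are finitely axiomatizable;*
- *for each $C$, there are only countably many $C$-extensions of $L$.*

*Furthermore, unless PSPACE $\subseteq$ NP/poly, $L$ has a PSPACE-hard extension iff $L$ is not tame.*

All three cases of the theorem occur.

- A rooted Euclidean frame consists of a root and a (possibly empty) cluster, some or all of which the root considers possible. Three labels and the relation $\sim_0$ describe it. By Lemma 3.4 below, K5 is hierarchical. So is the logic of $m$ S5 agents with the axioms $K_i\varphi\Rightarrow K_{i+1}\varphi$.
- A proper extension of $\mathrm{S5}^2$ without constants is locally tabular, and each of its finite rooted frames has boundedly many rows or boundedly many columns (see [Bezhanishvili and Hodkinson 2004]). Using labels for the bounded dimension and $\sim_1$ for the other shows that it is hierarchical.
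- The logic of "elsewhere" is locally tabular, and in its rooted frames any two distinct states are related. These frames are 1-cellular. By Lemma 3.11, this logic falls under (b).
- K, T, S4, S4.3, and the logic of two independent S5 agents are not locally tabular, so they fall under (c). By Lemma 3.10, so does the locally tabular logic axiomatized by $KKK\,\mathit{false}$.

We prove the upper bounds first. We then identify three patterns whose absence makes frames hierarchical, and finally turn those patterns into lower bounds.

### Upper bounds

Fix $d$ and $C$. A finite $d$-hierarchical $C$-frame is described by its tables and a tree. The nodes at level $l$ are the $\sim_l$-classes. The leaves, all at level $d$, are the states, and each is colored by its label and the values of the constants. There are finitely many choices of tables, so we may treat each separately. Given the tables, write $F(\tau)$ for the $C$-frame described by the tree $\tau$. We identify a node with the subtree below it.

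For leaves, let $\sigma\preceq\tau$ if they have the same color. For trees of equal positive height, let $\sigma\preceq\tau$ if there is a surjection $f$ from the children of $\tau$ onto the children of $\sigma$ with $f(\tau')\preceq\tau'$ for all $\tau'$. Equivalently:

(i) there is an injection $g$ from the children of $\sigma$ to those of $\tau$ with $\sigma'\preceq g(\sigma')$ for all $\sigma'$; and

(ii) for every child $\tau'$ of $\tau$ there is a child $\sigma'$ of $\sigma$ with $\sigma'\preceq\tau'$.

**Lemma 3.3:** *(a) If $\sigma\preceq\tau$, then $F(\sigma)$ is a p-morphic image of $F(\tau)$ and is isomorphic to an induced subframe of $F(\tau)$. (b) In every infinite sequence $\tau_1,\tau_2,\dots$ of trees of height $d$ there are $j<k$ with $\tau_j\preceq\tau_k$.*

**Proof:** For (a), unwinding the definition gives a map from the nodes of $\tau$ to those of $\sigma$ that preserves levels, parents, and colors. It sends the leaves below any node onto the leaves below its image. On leaves it is thus a p-morphism for each $\sim_l$, and hence for each $\mathcal K_i$. Choosing one preimage of each node, from the root down, gives the embedding.

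For (b), we use these facts about better-quasi-orders (bqos) [Nash-Williams 1968; Marcone 2001]:

- Finite quasi-orders are bqos, and every bqo has the property in (b).
- Bqos are closed under finite products, under forming finite sequences with the embedding order, and under forming downward-closed sets with inclusion.
- A quasi-order with an order-reflecting map into a bqo is a bqo.

Suppose that the trees of height $h$ form a bqo. Send a tree $\tau$ of height $h+1$ to the pair consisting of a list of its children and the downward-closed set
$$D(\tau)=\{\nu:\ \nu\text{ has height }h\text{ and no child }\tau'\text{ of }\tau\text{ satisfies }\tau'\preceq\nu\}.$$
An embedding of the lists gives (i), and $D(\sigma)\subseteq D(\tau)$ gives (ii). So this map reflects order, and (b) follows by induction. ∎

**Lemma 3.4:** *The logic of all $d$-hierarchical frames, finite or infinite, is locally tabular.*

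**Proof:** Fix the tables and finitely many variables. Let the type of a leaf be its label together with the values of the variables, and let the type of any other node be the set of types of its children. The *signature* of a state is the sequence of types of its $\sim_l$-classes. There are finitely many signatures.

If $s$ and $s'$, possibly in different structures, have the same signature and $t\sim_l s$, then some $t'\sim_l s'$ has the signature of $t$. Thus equality of signatures is a bisimulation. The truth of a formula at a state therefore depends only on the tables and the signature. ∎

**Lemma 3.5:** *Let $L'$ be a $C$-logic. If $\varphi$ is satisfiable in a finite $d$-hierarchical $C$-frame validating $L'$, then it is satisfiable in one with $O(|\varphi|^d)$ states. The set of such formulas is in NP.*

**Proof:** Call $\tau$ *bad* if $F(\tau)$ does not validate $L'$. By Lemma 3.3, there are finitely many trees $\sigma_1,\dots,\sigma_k$ such that $\tau$ is bad iff $\sigma_j\preceq\tau$ for some $j$. Let $\rho\ge1$ bound the number of children of any node in these trees.

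The *$\rho$-type* of a leaf is its color. The $\rho$-type of any other node records how many children it has of each $\rho$-type, counting only up to $\rho$. There are finitely many $\rho$-types. Induction on height, using (i) and (ii), shows that whether $\sigma_j\preceq\tau$ depends only on the $\rho$-type of $\tau$. Hence so does badness.

Suppose that $\tau$ is not bad and that $\varphi$ holds at $s$ in a structure on $F(\tau)$. Start with $X=\{s\}$. For $l=0,\dots,d-1$ in turn, and for each level-$l$ node $\nu$ that has a leaf in $X$, add the following to $X$:

- for each label $\beta$ and subformula $\psi$, one leaf below $\nu$ with label $\beta$ at which $\psi$ is false, if there is one;
- for each $\rho$-type, one leaf below each of $\rho$ children of $\nu$ of that type, or below each such child if there are fewer than $\rho$.

Round $l$ does not change which nodes of level at most $l$ have a leaf in $X$. So every inner node of the tree $\tau_X$ spanned by the final set $X$ has been treated. Each round multiplies $|X|$ by $O(|\varphi|)$. By induction from the leaves, every node of $\tau_X$ keeps its $\rho$-type, so $\tau_X$ is not bad.

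Suppose that a subformula $K_i\psi$ is false at $u\in X$. Then $\psi$ is false at some $t\sim_l u$ with $(\lambda(u),\lambda(t))\in T_{i,l}$. If $l=d$, then $t=u$. Otherwise $X$ contains a state in the same $\sim_l$-class, with the same label, at which $\psi$ is false. By induction on subformulas, restricting to $X$ preserves their truth values.

An *NP* algorithm guesses the tables, a small tree, and an interpretation. It looks up the $\rho$-type of the tree in a fixed finite list and evaluates $\varphi$. ∎

**Lemma 3.6:** *Every extension of a hierarchical logic is finitely axiomatizable.*

**Proof:** We first show that a hierarchical logic has no infinite chain $L_1\subsetneq L_2\subsetneq\cdots$ of $C$-extensions. Otherwise, Theorem 2.1(c) gives finite rooted $C$-frames $F_j$ that validate $L_j$ but not $L_{j+1}$. Infinitely many of them have the same tables. By Lemma 3.3, some $F_j$ is a p-morphic image of an $F_k$ with $k>j$. Then $F_j$ validates $L_k\supseteq L_{j+1}$, a contradiction.

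Thus every extension of a hierarchical logic arises from it by adding finitely many axioms. It remains to show that a hierarchical logic $L$, with parameter $d$, contains a finitely axiomatizable hierarchical logic $L_0$.

Consider a finite frame that is not $d$-hierarchical, although all its proper induced subframes are. It is $(4^md+1)$-hierarchical. To see this, remove a state $x$, describe the rest, and add to each label the relations of that state to and from $x$. Give $x$ a new label and its own class at all positive levels, and put the pairs involving $x$ in the level-0 tables. By Lemma 3.3, there are only finitely many such minimal frames up to isomorphism. Let $e$ bound their sizes. By compactness, an arbitrary frame is $d$-hierarchical if all its induced subframes with at most $e$ states are.

Put $n=(m+1)e^2$. Choose representatives for the finitely many $L$-equivalence classes of formulas in $p_1,\dots,p_n$. Let $L_0$ be axiomatized by the equivalences that identify each of these variables, and each connective applied to representatives, with its representative. Then $L_0\subseteq L$, and the two logics have the same theorems in $p_1,\dots,p_n$.

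Let $M$ be either a substructure of the canonical structure of $L_0$ generated by one state, or a finite rooted frame for $L_0$ with a variable naming each state. In both cases distinct states are distinguished by a formula. Also, if $(s,t)\notin\mathcal K_i$, then for some $\psi$ the formula $K_i\psi$ holds at $s$ while $\psi$ fails at $t$. Given a set $Y$ of at most $e$ states, choose $\psi_1,\dots,\psi_n$ that witness all these facts for pairs from $Y$. Define
$$g(s)=\{\chi(p_1,\dots,p_n): (M,s)\models\chi(\psi_1,\dots,\psi_n)\}.$$
Then $g$ maps $M$ into the canonical structure of $L$ over $n$ variables and preserves each $\mathcal K_i$. Its image lies in the subframe generated by the image of the root. This is a finite rooted frame for $L$, so it is $d$-hierarchical. By the choice of the $\psi_j$, the map $g$ embeds $Y$ in it as an induced subframe.

It follows that the frame of $M$ is $d$-hierarchical. The first choice of $M$, with Lemma 3.4, shows that $L_0$ is locally tabular. The second then shows that $L_0$ is hierarchical. ∎

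**Lemma 3.7:** *Satisfiability in any class of finite $d$-cellular $C$-frames is in NP/poly.*

**Proof:** Such a frame $F$ is determined by the table governing pairs in different cells and by the number of cells of each isomorphism type, where types include labels and constants. There are finitely many tables and types. Let $|\varphi|\le n$, put $q=2dn+1$, and let $F^q$ result from reducing each count above $q$ to $q$. We claim that $\varphi$ is satisfiable in $F$ iff it is satisfiable in $F^q$.

Take a structure on either frame. For each label $\beta$ and subformula $\psi$, *reserve* two cells containing a state with label $\beta$ at which $\psi$ is false, or all such cells if there are fewer than two. At most $2dn$ cells are reserved.

Deleting or duplicating unreserved cells preserves the truth values of subformulas, with each copy behaving as its original. For the inductive step, we need only preserve whether a state with label $\beta$ falsifying $\psi$ exists outside a given cell. If an unreserved cell contains such a state, then two reserved cells do, and the answer is always yes. Otherwise only reserved cells matter.

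To pass from $F$ to $F^q$, keep the reserved cells and a cell where $\varphi$ holds, and delete surplus cells among the others. To pass back, note that a type with $q$ cells has an unreserved cell to duplicate. This proves the claim.

The advice lists the polynomially many frames $F^q$ with $F$ in the class. The algorithm guesses one of them and an interpretation. ∎

### The obstructions to being hierarchical

Consider sequences of states $a_1,\dots,a_n$ and $b_1,\dots,b_n$. For a given $i$, they form

- a *half-graph* of size $n$ if $(a_j,b_h)\in\mathcal K_i$ exactly when $j\le h$;
- a *co-matching* of size $n$ if $(a_j,b_h)\in\mathcal K_i$ exactly when $j\ne h$.

In both cases the $a_j$ are distinct, and so are the $b_j$.

Given $\mu:S\to[k]$ and $\Theta\subseteq[m]\times[k]^2$, form an undirected graph by joining distinct states $s$ and $t$ whenever $(s,t)\in\mathcal K_i$ and $(i,\mu(s),\mu(t))\in\Theta$ for some $i$. A *$k$-track* of size $n$ is an induced path with $n$ vertices in such a graph.

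**Proposition 3.8:** *Let $\mathcal F$ be a class of finite frames in which half-graphs have bounded size, co-matchings have bounded size, and, for each $k$, $k$-tracks have bounded size. Then, for some $d$, every frame in $\mathcal F$ is $d$-hierarchical.*

**Proof:** Throughout, "bounded" means bounded in terms of $\mathcal F$ alone, and $Q$ ranges over the relations $\mathcal K_i$ and their converses.

A *semi-ladder* is a sequence of pairs $(a_j,b_j)$ such that $Q(a_j,b_j)$ fails and $Q(a_j,b_h)$ holds for $j<h$. Semi-ladders have bounded length. Indeed, by exchanging the sides and reversing the order we may assume that $Q=\mathcal K_i$. Color each pair $j<h$ by whether $Q(a_h,b_j)$ holds. By Ramsey's theorem, a long semi-ladder contains a large co-matching or, after shifting the $b_j$ by one, a large half-graph.

Fix a frame in $\mathcal F$. For $A\subseteq S$, write $s\equiv_A t$ if $s=t$, or if neither state is in $A$ and $Q(s,a)\Leftrightarrow Q(t,a)$ for all $Q$ and all $a\in A$. This relation has at most $|A|+4^{m|A|}$ classes.

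A pair $(u,v)\in Q$ is *special over $A$* if there are *witnesses* $u'\equiv_A u$ and $v'\equiv_A v$ such that both $Q(u',v)$ and $Q(u,v')$ fail. Let $G_A$ be the undirected graph joining distinct states that form a special pair for some $Q$. The states of $A$ are isolated in $G_A$, and $G_{A'}\subseteq G_A$ whenever $A\subseteq A'$.

*The decomposition.* We build a tree of subsets of $S$ whose leaves are singletons. Each other node has a parameter set $A$, and its children are the components of $G_A$ that it contains. The root is $S$, with parameter set $A_0=\emptyset$. Along a branch $S,X_0,X_1,\dots$, the set $X_j$ is a component of $G_{A_j}$. If $X_j$ is not a singleton, we choose a state $x_j\in X_j$ and its parameter set $A_{j+1}$ as follows.

- The state $x_0$ is arbitrary, and $A_1=\{x_0\}$.
- For $j\ge1$, the state $x_{j-1}\in A_j$ is isolated in $G_{A_j}$, so it lies in $X_{j-1}\setminus X_j$. Let $P_{j-1}$ be a shortest path in $G_{A_{j-1}}$ from $x_{j-1}$ to $X_j$. Let $x_j$ be its last state, and obtain $A_{j+1}$ by adding the states of $P_{j-1}$ to $A_j$.

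Suppose that $X_n$ is not a singleton. All states of $P_j$ except the last lie in $X_j\setminus X_{j+1}$. So $P_0,\dots,P_{n-1}$ concatenate to a simple path $z_0,\dots,z_t$, with $t\ge n$ and with $A_{n+1}$ as its set of states. We claim that $t$ is bounded.

*Conflicts along the path.* For $e\in[t]$, put $u_e=z_{e-1}$ and $v_e=z_e$, and let $P_{j(e)}$ be the segment containing this edge. Choose $Q_e$ for which $(u_e,v_e)$ is special over $A_{j(e)}$, with witnesses $u'_e$ and $v'_e$. The *sort* of $e$ is the triple $(Q_e,\ j(e)\bmod 2,\ e\bmod 3)$.

Let $e\ne f$ have the same sort, with relation $Q$. Then
$$Q(u_e,v_f)\quad\text{implies}\quad Q(u_e,v'_f)\ \text{ or }\ Q(u'_e,v_f). \tag{1}$$
There are three cases to check.

- If $j(f)\ge j(e)+2$, then $u_e\in A_{j(f)}$, which gives $Q(u_e,v'_f)$.
- If $j(e)\ge j(f)+2$, then $v_f\in A_{j(e)}$, which gives $Q(u'_e,v_f)$.
- Otherwise $j(e)=j(f)$. Since $|e-f|\ge3$, the states $u_e$ and $v_f$ are at least two steps apart on a shortest path in $G_{A_{j(e)}}$. So $(u_e,v_f)$ is not special over $A_{j(e)}$, and (1) follows.

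Let $H$ be the graph on $[t]$ that joins distinct $e$ and $f$ of the same sort if $Q_e(u_e,v_f)$ or $Q_e(u_f,v_e)$.

The cliques of $H$ have bounded size. For adjacent $e<f$, (1) gives one of
$$Q(u_e,v'_f),\qquad Q(u'_e,v_f),\qquad Q(u_f,v'_e),\qquad Q(u'_f,v_e).$$
By Ramsey's theorem, a large clique has a large subset on which the same alternative always holds. On that subset, either the pairs $(u_e,v'_e)$ or the pairs $(u'_e,v_e)$ form a semi-ladder, in increasing or decreasing order.

The induced paths of $H$ also have bounded size. Let $e_1,\dots,e_g$ be one. Its members have the same sort, so the $2g$ states $u_{e_h},v_{e_h}$ are distinct. Label the $u_{e_h}$ by 1, the $v_{e_h}$ by 2, and all other states by 3. Consider the graph of $Q$-pairs from label 1 to label 2. It joins each $u_{e_h}$ to $v_{e_h}$, and it links two such pairs exactly when their indices $h$ are consecutive. A shortest path in it from $u_{e_1}$ to $u_{e_g}$ is thus a 3-track of size at least $g$.

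Gyárfás [1987] proved that graphs whose cliques and induced paths have bounded size have bounded chromatic number. Take a proper coloring of $H$ with boundedly many colors, and let $\kappa(e)$ consist of the sort and the color of $e$. Label $z_e$ by $(\kappa(e),\kappa(e+1))$, using a blank for undefined entries, and give all other states one further label. For each $e$, let $\Theta$ admit the $Q_e$-pairs from the label of $u_e$ to the label of $v_e$.

Any pair admitted for $e$ has the form $(u_f,v_{f'})$ with $\kappa(f)=\kappa(f')=\kappa(e)$. Since the coloring is proper, $f=f'$. So the edges of the resulting graph are exactly those of the path $z_0,\dots,z_t$. This path is therefore a $k$-track for a bounded $k$, which proves the claim.

*The labels.* We now know that the tree has bounded height and that the parameter sets have bounded size. At each inner node, number the boundedly many classes of $\equiv_A$. Let the label of $s$ record, for each inner node containing $s$ (indexed by level):

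- the number of the class of $s$; and
- the pairs $(Q,h)$ such that $s$ is $Q$-related to every state of class $h$.

Let the label also record the loops at $s$. Prolong all branches by singletons to a common bounded length $d$, at least the number of labels. Let $\sim_l$ be the partition at level $l$.

For $l<d$, put two labels in $T_{i,l}$ if both have level-$l$ entries, and these say either that the first state is $\mathcal K_i$-related to the whole class of the second, or that the whole class of the first is $\mathcal K_i$-related to the second. Use $T_{i,d}$ for the loops. These tables produce only pairs in $\mathcal K_i$.

Conversely, let $(s,t)\in\mathcal K_i$ with $s\ne t$, and consider the last node containing both states. They lie in different children, so $(s,t)$ is not special over the parameter set of that node. Hence the table for its level produces $(s,t)$. ∎

### Lower bounds

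Fix $C$. A family of formulas $\varphi_w$, $w\in I$, is *independent over $L$* if for each $w$ there is a $C$-extension $L_w$ in which $\varphi_w$ is satisfiable and no other member of the family is. For $Z\subseteq I$, the intersection $\bigcap_{w\in Z}L_w$ is then a $C$-extension in which $\varphi_w$ is satisfiable iff $w\in Z$. (The empty intersection is the set of all formulas.) So an infinite independent family yields continuum many $C$-extensions.

Call $L$ *wild* if, for some $C$, it has an independent family indexed by the nonempty binary strings, with $\varphi_w$ computable from $w$ in polynomial time. A wild logic satisfies the conclusion of Theorem 3.1(c). Below, $\mathit{start}$, $\mathit{last}$, and $\mathit{bit}$ are constants, and we write $\mathit{bit}^1$ for $\mathit{bit}$ and $\mathit{bit}^0$ for $\neg\mathit{bit}$.

**Lemma 3.9:** *A logic that is not locally tabular is wild.*

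**Proof:** Suppose that $C_0\subseteq C$ and that $\sigma_w$ replaces the constants in $C\setminus C_0$ by variable-free formulas over $C_0$. Then $L_w=\{\varphi:\sigma_w\varphi\in L[C_0]\}$ is a $C$-extension of $L$. We use extensions of this form, and write $n=|w|$.

*Case 1: $L$ contains no formula $\Diamond^{\le r+1}p\Rightarrow\Diamond^{\le r}p$.* Let $C_0=\{c\}$, and put $\delta_j=\Diamond^{\le j}c\wedge\neg\Diamond^{\le j-1}c$ for $j\ge1$. These formulas are $L[C_0]$-satisfiable and mutually exclusive. Every $\delta_{j+1}$-state has a $\delta_j$-successor. Let $\sigma_w$ replace $\mathit{start}$ by $\delta_n$ and $\mathit{bit}$ by $\bigvee_{w_j=1}\delta_j$, and put
$$\varphi_w=\mathit{start}\wedge\delta_n\wedge\bigwedge_{j\in[n]}\Diamond^{\le n}(\delta_j\wedge\mathit{bit}^{w_j}).$$
Then $\sigma_w\varphi_{w'}$ is satisfiable iff $w'=w$.

*Case 2: $L$ contains such a formula.* Write $E$ for $\Diamond^{\le r}$. In a structure for any extension of $L$, the formula $E\psi$ says that $\psi$ holds at some reachable state. Since $L$ is not locally tabular, we can choose $C_0$ such that $L[C_0]$ has infinitely many inequivalent variable-free formulas.

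The *profile* of a state is the set of variable-free formulas true there. There is no finite bound on the number of profiles reachable from a state of an $L[C_0]$-structure. Otherwise, identifying reachable states with equal profiles would realize every profile in a structure of bounded size. There would then be finitely many profiles in all, and so finitely many inequivalent variable-free formulas.

The *run* at a state $s$ refines a partition of the states reachable from $s$. At stage 1 there is one block. At stage $j$, with blocks $X_1,\dots,X_j$, an *instruction* is a pair $(a,\theta)$, where $a\le j$ and $\theta$ is either a constant of $C_0$ or $\Diamond_iX_b$ with $b\le j$. It is *applicable* if $\theta$ is true at some states of $X_a$ and false at others. The run takes the first applicable instruction, in a fixed order, and moves the $\theta$-states of $X_a$ to a new block $X_{j+1}$. If none is applicable, then the partition is a bisimulation with respect to $C_0$, and at most $j$ profiles are reachable.

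Thus for each $n$ some run reaches stage $n$. Fix one, with instruction sequence $\pi_n$. Following $\pi_n$ gives variable-free formulas $\xi_1,\dots,\xi_n$ for the blocks at stage $n$. Applicability can be expressed using $E$. So there is also a variable-free formula $\kappa_n$ that holds, in $L[C_0]$-structures, exactly at the states whose run begins with $\pi_n$. Let $\sigma_w$ replace $\mathit{start}$ by $\kappa_n$, $\mathit{last}$ by $\xi_n$, and $\mathit{bit}$ by $\bigvee_{w_j=1}\xi_j$.

We must construct $\varphi_w$ without knowing $\pi_n$. Introduce a variable $q_{j,a,\theta}$ for each instruction at each stage $j<n$. Put $X^1_1=\mathit{true}$ and, for $a\le j$,
$$X^{j+1}_a=X^j_a\wedge\neg\bigvee_\theta(q_{j,a,\theta}\wedge\theta),\qquad X^{j+1}_{j+1}=\bigvee_{a,\theta}(q_{j,a,\theta}\wedge X^j_a\wedge\theta),$$
reading $X_b$ in $\theta$ as $X^j_b$. Using $E$, let $\varphi_w$ say that

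- $\mathit{start}$ holds, and some instruction is applicable at each stage $j<n$;
- $q_{j,a,\theta}$ holds at all reachable states if $(a,\theta)$ is the first applicable instruction at stage $j$, and at none otherwise;
- at all reachable states, $\mathit{last}\Leftrightarrow X^n_n$ holds, as does $X^n_j\Rightarrow\mathit{bit}^{w_j}$ for each $j$.

This formula is computable in polynomial time. Substituting *true* and *false* for its variables according to $\pi_n$ shows that $\sigma_w\varphi_w$ is satisfiable.

Suppose that $\sigma_w\varphi_{w'}$ holds at $s$. Then the run at $s$ begins with $\pi_n$, and the blocks created at stages $n$ and $|w'|$ coincide. A newly created block is a nonempty proper subset of a block of every earlier stage. Hence $|w'|=n$, and the conditions on $\mathit{bit}$ give $w'=w$. ∎

For the next three lemmas, let $L$ be locally tabular, and let $\mathcal F$ be the class of finite rooted frames validating $L$. The formulas $\Diamond^{\le n}p$ are eventually equivalent in $L$. So, for some $r$, every state of a frame in $\mathcal F$ is within $r$ steps of the root.

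We always make $\mathit{start}$ true at one root only, and include it as a conjunct of our formulas. With $E=\Diamond^{\le r}$, these formulas can then assert that something holds somewhere, or everywhere, in the frame. In particular, they can say that $p_1,\dots,p_n$ *split* a constant $c$, meaning that they partition the $c$-states into $n$ nonempty sets. Each extension $L_w$ will be the set of formulas valid in one $C$-frame based on a member of $\mathcal F$.

**Lemma 3.10:** *If $\mathcal F$ has arbitrarily large half-graphs, or arbitrarily large $k$-tracks for some $k$, then $L$ is wild.*

**Proof:** We may assume that the half-graphs all use the same $i$, or that the tracks all use the same $\Theta$. For $w$ of length $n$, take a half-graph $a_1,\dots,a_n,b_1,\dots,b_n$ or a track $a_1,\dots,a_n$. Let $c$ mark the $a_j$. Let $c_0,c_1,c_2$ record $j\bmod 3$ at $a_j$, and let $\mathit{bit}$ record $w_j$ there. For a half-graph, let $b$ mark the $b_j$. For a track, add constants for the $k$ labels.

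The formula $\varphi_w$ says that $p_1,\dots,p_n$ split $c$ and that $p_j\Rightarrow c_{j\bmod3}\wedge\mathit{bit}^{w_j}$ holds everywhere. It also asserts the following everywhere:

- for a half-graph, $q_j\Rightarrow b$ and $p_j\Rightarrow\Diamond_iq_j\wedge\bigwedge_{h<j}\neg\Diamond_iq_h$;
- for a track, $p_j\wedge\alpha\Rightarrow\neg\Diamond_i(p_h\wedge\beta)$, whenever $(i,\alpha,\beta)\in\Theta$ and $|j-h|>1$.

We satisfy $\varphi_w$ in the $C$-frame for $w$ by letting $p_j$ name $a_j$ and, for a half-graph, letting $q_j$ name $b_j$.

Suppose that $\varphi_{w'}$ is satisfied in this $C$-frame, and let $p_{f(j)}$ be the variable true at $a_j$. Then $f$ maps $[n]$ onto $[|w'|]$, and $f(j)\equiv j\pmod 3$. In a half-graph, $a_j$ is related to every $b$-state to which $a_{j+1}$ is related, so $f(j+1)\ge f(j)$. In a track, $|f(j+1)-f(j)|\le1$. In either case the congruence forces $f(j+1)>f(j)$. Thus $f$ is the identity and $w'=w$. ∎

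**Lemma 3.11:** *For each $i$ there are formulas $\gamma_N$, computable in time polynomial in $N$, with the following property. If constants $a$ and $b$ mark the two sides of a co-matching of size $N'$ for $\mathcal K_i$ in a frame of $\mathcal F$, then $\gamma_N$ is satisfiable there iff $N=N'$. Hence, if $\mathcal F$ has arbitrarily large co-matchings, $L$ has continuum many $C$-extensions for some $C$.*

**Proof:** Let $\gamma_N$ say that $p_1,\dots,p_N$ split $b$ and that $E(a\wedge\neg\Diamond_ip_j)$ holds for each $j$. Each $a$-state is related to all but one $b$-state. So this says exactly that the $p_j$ partition the $b$-states into singletons. If there are arbitrarily large co-matchings, then for some $i$ there are co-matchings of every size, and the $\gamma_N$ are independent. ∎

A co-matching thus lets a formula fix a number. The last lemma uses this to fix the size of a set of states, and then to name its members.

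**Lemma 3.12:** *Suppose that for every $j$ some $F_j\in\mathcal F$ has a co-matching of size $j$ and is not $j$-cellular. Then $L$ is wild.*

**Proof:** Passing to a subsequence, assume that the co-matchings use the same relation. Suppose that $a,b$ mark a co-matching of size $N$ and that $c$ marks a set $D$ of exactly $N$ states. Consider the conjunction of $\gamma_{N'}$ with "$q_1,\dots,q_{N'}$ split $c$". It is satisfiable iff $N'=N$, and then the $q_j$ name the states of $D$. The formulas $E(q_j\wedge\Diamond_iq_h)$ and $E(q_j\wedge c')$, for constants $c'$, give all the atomic facts about $D$. We can feed these into any Boolean circuit.

It therefore suffices to give a finite set of constants, a polynomial $N$, and a polynomial-time *decoder* with the following property. For every $w$, some $F_j$ with $j\ge N(|w|)$ has a set $D$ of $N(|w|)$ states that can be marked by the constants so that the decoder outputs $w$ on every enumeration of $D$. We then let $\varphi_w$ be the conjunction above, for $N'=N(|w|)$, together with a circuit saying that the decoder outputs $w$.

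An *$n$-array* is a set $A$ such that the relation $\equiv_A$ of Proposition 3.8 has at least $n$ classes of size at least $n$.

*Case 1: for every $n$, infinitely many $F_j$ have an $n$-array.* Put $N(n)=n^2+3n$. For $w$ of length $n$, take a $(2n+1)$-array $A$ in some $F_j$ with $j\ge N(n)$, and choose $n$ of its large classes. Some $A'\subseteq A$ with fewer than $n$ states already distinguishes these classes. Select $2h+w_h$ states from the $h$th class.

Let $D$ consist of $A'$, the selected states, and enough other states to reach size $N(n)$. Mark the first two groups by constants. The decoder groups the selected states by their relations with $A'$, sorts the groups by size, and outputs the parities of the sizes.

*Case 2: for some $n$, all but finitely many $F_j$ have no $n$-array.* Consider such a frame. Adding one state to $A$ splits each class of $\equiv_A$ into at most $M=4^m+1$ classes. Put $\theta_h=nM^{n-h}$. Let $h\le n$ be greatest such that, for some $A$ with $|A|\le h$, at least $h$ classes of $\equiv_A$ have size at least $\theta_h$. The value 0 qualifies and the value $n$ does not. Fix such an $A$.

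For every state $s$, relation $Q$, and class $B$ of $\equiv_A$, the state $s$ is $Q$-related either to at most $\theta_0$ states of $B$ or to all but at most $\theta_0$. Otherwise, add $s$ to $A$. Then $B$ contains two classes of size at least $\theta_{h+1}$, and each other class of size at least $\theta_h$ contains one. This contradicts the choice of $h$.

Label each state by its class and, for each $Q$ and $B$, by an alternative that holds. The number of labels is bounded independently of $j$. Let $X$ and $Y$ be the sets of states with two given labels, and fix $i$. There are truth values $\varepsilon$ and $\varepsilon'$ such that

- for each $s\in X$, the value of "$(s,t)\in\mathcal K_i$" differs from $\varepsilon$ for at most $\theta_0$ states $t\in Y$;
- for each $t\in Y$, it differs from $\varepsilon'$ for at most $\theta_0$ states $s\in X$.

If $\varepsilon\ne\varepsilon'$, then $|X||Y|\le\theta_0(|X|+|Y|)$, so $X$ or $Y$ has at most $2\theta_0$ states. Let the *default* for $i,X,Y$ be $\varepsilon$ if $|X|\le2\theta_0$, and $\varepsilon'$ otherwise. In every case, each row and each column of $X\times Y$ contains at most $2\theta_0$ pairs that deviate from the default.

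Join two distinct states if they form a deviating pair, in either order, for some $i$. This graph has degree bounded independently of $j$. Its components can serve as cells, and $F_j$ is not $j$-cellular. So the size of its largest component tends to infinity with $j$. Since the degree is bounded, so does the length of its longest induced path.

Pass to a subsequence on which the defaults are the same, and put $N(\ell)=\ell$. For a given $w$, let $D$ be an induced path with $|w|$ states in some $F_j$ with $j\ge|w|$. Use constants to record the labels, the first state of the path, and the bits of $w$ along it. The decoder finds the deviating pairs in $D$, follows the path, and reads off $w$. ∎

**Proof of Theorem 3.1:** Part (a) follows from Theorem 2.1(c) and Lemmas 3.5 and 3.6. For *NP*-hardness, note that a Boolean combination of variables is satisfiable in a consistent $C$-logic iff it is propositionally satisfiable.

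For (c), we show that a logic $L$ that is not wild is tame. By Lemma 3.9, $L$ is locally tabular. By Lemma 3.10, its finite rooted frames have half-graphs of bounded size and, for each $k$, $k$-tracks of bounded size. By Lemma 3.12, there is a $j$ such that those with a co-matching of size $j$ are $j$-cellular. Proposition 3.8 applies to the remaining ones. So $L$ is tame.

For (b), let $L'$ be an extension of $L$. By Theorem 2.1(c), $\mathrm{SAT}(L')$ is the union of a set covered by Lemma 3.5 and a set covered by Lemma 3.7. Hence it is in *NP*/poly. Some languages lie outside *NP*/poly, so $L$ is not wild, and Lemma 3.10 again bounds the half-graphs and tracks. Since $L$ is not hierarchical, Proposition 3.8 shows that its finite rooted frames have arbitrarily large co-matchings. Lemma 3.11 now gives continuum many extensions. ∎

## References

Bezhanishvili, N. and I. Hodkinson (2004). All normal extensions of S5-squared are finitely axiomatizable. *Studia Logica 78*, 443–457.

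Bezhanishvili, N. and M. Marx (2003). All proper normal extensions of S5-square have the polynomial size model property. *Studia Logica 73*, 367–382.

Blackburn, P., M. de Rijke, and Y. Venema (2001). *Modal Logic*. Cambridge University Press.

Braunfeld, S. and M. C. Laskowski (2022). Mutual algebraicity and cellularity. *Archive for Mathematical Logic 61*, 841–857.

Chagrov, A. and M. Zakharyaschev (1997). *Modal Logic*. Oxford University Press.

Fabiański, G., M. Pilipczuk, S. Siebertz, and S. Toruńczyk (2019). Progressive algorithms for domination and independence. In *Proc. 36th Symp. on Theoretical Aspects of Computer Science*.

Fine, K. (1974). An ascending chain of S4 logics. *Theoria 40*, 110–116.

Gajarský, J. and P. Hliněný (2015). Kernelizing MSO properties of trees of fixed height, and some consequences. *Logical Methods in Computer Science 11*(1).

Ganian, R., P. Hliněný, J. Nešetřil, J. Obdržálek, and P. Ossona de Mendez (2019). Shrub-depth: Capturing height of dense graphs. *Logical Methods in Computer Science 15*(1).

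Grohe, M., S. Kreutzer, and S. Siebertz (2017). Deciding first-order properties of nowhere dense graphs. *Journal of the ACM 64*(3).

Gyárfás, A. (1987). Problems from the world surrounding perfect graphs. *Zastosowania Matematyki 19*, 413–441.

Halpern, J. Y. and L. C. Rêgo (2006). Characterizing the NP-PSPACE gap in the satisfiability problem for modal logic. arXiv:cs/0603019.

Halpern, J. Y. and L. C. Rêgo (2007). Characterizing the NP-PSPACE gap in the satisfiability problem for modal logic. *Journal of Logic and Computation 17*(4), 795–806.

Hemaspaandra, E. and H. Schnoor (2008). On the complexity of elementary modal logics. In *Proc. 25th Symp. on Theoretical Aspects of Computer Science*. arXiv:0802.1884.

Jankov, V. A. (1968). The construction of a sequence of strongly independent superintuitionistic propositional calculi. *Soviet Mathematics Doklady 9*, 806–807.

Ladner, R. E. (1977). The computational complexity of provability in systems of modal propositional logic. *SIAM Journal on Computing 6*(3), 467–480.

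Laskowski, M. C. and C. A. Terry (2020). Uniformly bounded arrays and mutually algebraic structures. *Notre Dame Journal of Formal Logic 61*(2), 265–282.

Mählmann, N. (2025). Forbidden induced subgraphs for bounded shrub-depth and the expressive power of MSO. arXiv:2501.13903.

Mählmann, N. and S. Siebertz (2026). Existential positive transductions of sparse graphs. arXiv:2601.15890.

Marcone, A. (2001). Fine analysis of the quasi-orderings on the power set. *Order 18*, 339–347.

Nagle, M. C. and S. K. Thomason (1985). The extensions of the modal logic K5. *Journal of Symbolic Logic 50*(1), 102–109.

Nash-Williams, C. St. J. A. (1968). On better-quasi-ordering transfinite sequences. *Proceedings of the Cambridge Philosophical Society 64*, 273–290.

Spaan, E. (1993). *Complexity of Modal Logics*. Ph.D. thesis, University of Amsterdam.
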